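\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\ev}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\newcommand{\mVert}{\,\Vert\,}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}

\title{A Simpler Proof of the Risk Bounds for Mixtures of Experts\\ with Locally Private Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, we simplify the proof of the risk bounds of Akretche, LeBlanc and Marchand for mixtures of experts whose gate satisfies $\epsilon$-local differential privacy (LDP). The LDP condition says that $\sup g_i \leq e^\epsilon \inf g_i$, where $g_i$ is the probability of selecting expert $i$. We multiply this inequality by the usual risk bound for expert $i$ and sum over $i$. The Rademacher bound and both PAC-Bayesian bounds follow from this one step. Because the argument uses LDP once instead of twice, it also lowers the factor on the empirical risk from $e^{2\epsilon}$ to $e^\epsilon$, which is optimal.
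\end{abstract}

\section{Introduction}

A mixture of experts \citep{jacobs} is made of several predictors and of a gate that decides, from the input, which of them to trust. The design underlies hierarchical models \citep{jordan} as well as large sparse networks \citep{shazeer}. Its generalization is delicate to analyze, since the gate is trained on the same data as the experts and can overfit on its own. The bounds of \citet{azran} accordingly pay for the complexity of the class of gates and for that of every class of experts. The recent information-theoretic bounds of \citet{khalesi} hold in expectation, and involve the mutual information between the sample and all the learned parameters, including those of the gate.

Local differential privacy (LDP) \citep{kasiviswanathan} offers another way of restraining the gate. \citet{alm}, hereafter ALM, showed that when a single expert is drawn from an $\epsilon$-LDP gate, the complexity of the class of gates drops out and the number $n$ of experts enters only through $\ln n$. Their main theorem (Theorem~4.4 there) states, in the notation recalled below, that with probability at least $1-\delta$, all such mixtures and all inputs $x'$ satisfy
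\begin{equation}\label{eq:alm}
R(\gb,\hb) \leq e^{\epsilon}\biggl(e^{\epsilon}R_S(\gb,\hb) + 2\ev_{i\sim\gb(x')}\Rcal(\ell\circ\Hcal_i) + \sqrt{\frac{2\ln(2n/\delta)}{m}}\,\biggr).
\end{equation}
Their Theorems~3.3 and~3.4 are PAC-Bayesian analogues. The proofs introduce an auxiliary mixture whose gate is frozen at $x'$, and use LDP once to pass to it and once more to come back. We know of no other proof of these results.

In this work, we do without the auxiliary mixture and compare the risk directly with the empirical risk, one expert at a time. Everything that concerns the gate then fits in the single line~\eqref{eq:line}, and we obtain~\eqref{eq:alm} with its inner factor $e^\epsilon$ deleted. The two PAC-Bayesian bounds follow from the same line, with the same improvement.

The setting, and the plan of starting from one classical bound per expert and a union bound, are due to ALM. The pointwise infimum of the output probabilities of a private mechanism, which our proof uses, is familiar in the privacy literature: up to normalization, it is the \emph{privacy blanket} of \citet[Section~5.1]{balle}.

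\section{Preliminaries}

The sample $S=((x_1,y_1),\dots,(x_m,y_m))$ consists of $m$ independent draws from a distribution $\Dcal$ on $\Xcal\times\Ycal$. Predictions lie in a set $\Ycal'$ and are scored by a loss $\ell\colon\Ycal'\times\Ycal\to[0,1]$. For $h\colon\Xcal\to\Ycal'$, put
\[
R(h)=\ev_{(x,y)\sim\Dcal}\ell(h(x),y), \qquad R_S(h)=\frac1m\sum_{j=1}^m\ell(h(x_j),y_j).
\]
We make the customary measurability assumptions, write $[n]=\{1,\dots,n\}$, and set $0\cdot\infty=0$.

\subsection{Mixtures of experts}

Fix classes $\Hcal_1,\dots,\Hcal_n$ of functions $\Xcal\to\Ycal'$. A \emph{gate} is a map $\gb=(g_1,\dots,g_n)$ from $\Xcal$ to the probability vectors on $[n]$. Together with experts $\hb=(h_1,\dots,h_n)\in\Hcal_1\times\dots\times\Hcal_n$, it defines the \emph{one-out-of-$n$} mixture, which answers $h_i(x)$ with probability $g_i(x)$. The risk and empirical risk of this mixture are
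\begin{equation}\label{eq:risks}
R(\gb,\hb)=\sum_{i=1}^n\ev_{(x,y)\sim\Dcal}g_i(x)\,\ell(h_i(x),y), \qquad
R_S(\gb,\hb)=\sum_{i=1}^n\frac1m\sum_{j=1}^m g_i(x_j)\,\ell(h_i(x_j),y_j).
\end{equation}

\subsection{Local Differential Privacy}

\begin{definition}
For $\epsilon\geq0$, a gate $\gb$ is \emph{$\epsilon$-LDP} if $g_i(x)\leq e^\epsilon g_i(x')$ whenever $x,x'\in\Xcal$ and $i\in[n]$. Equivalently, with the supremum and infimum taken over $\Xcal$,
\begin{equation}\label{eq:ldp}
\sup g_i\leq e^\epsilon\inf g_i \qquad\text{for every } i\in[n].
\end{equation}
\end{definition}

Nothing else is assumed about the gate. In particular, it may depend on $S$ in any way.

\section{PAC-Bayesian bounds for mixtures of experts}

Here each expert is drawn from a probability measure $Q_i$ on $\Hcal_i$. We write $R(Q_i)$ and $R_S(Q_i)$ for the means of $R(h)$ and $R_S(h)$ under $h\sim Q_i$. Likewise, $R(\gb,Q)$ and $R_S(\gb,Q)$ are the means of the quantities in~\eqref{eq:risks} under $\hb\sim Q=Q_1\otimes\dots\otimes Q_n$. Deterministic experts correspond to point masses, so the following lemma serves the next section too.

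\begin{lemma}\label{lem:product}
Fix a sample $S$, and suppose that $a\geq0$ and $b_1,\dots,b_n\in[0,\infty]$ satisfy
\begin{equation}\label{eq:expert}
R(Q_i)\leq aR_S(Q_i)+b_i \qquad\text{for every } i\in[n].
\end{equation}
Then, for every $\epsilon$-LDP gate $\gb$ and every $x'\in\Xcal$,
\[
R(\gb,Q)\leq e^\epsilon\Bigl(aR_S(\gb,Q)+\ev_{i\sim\gb(x')}b_i\Bigr).
\]
\end{lemma}

\begin{proof}
Multiplying~\eqref{eq:ldp} by~\eqref{eq:expert} and summing over $i$ gives the middle inequality in
\begin{equation}\label{eq:line}
R(\gb,Q)\leq\sum_i(\sup g_i)R(Q_i)\leq e^\epsilon\sum_i(\inf g_i)\bigl(aR_S(Q_i)+b_i\bigr)\leq e^\epsilon\Bigl(aR_S(\gb,Q)+\sum_i g_i(x')b_i\Bigr).
\end{equation}
The outer two follow from~\eqref{eq:risks}, since all terms are nonnegative and every value of $g_i$ lies between $\inf g_i$ and $\sup g_i$.
\end{proof}

We feed the lemma with the same two classical bounds as ALM. They concern a single class and involve no gate. As usual, $\KL(Q_i\mVert P_i)$ equals $\ev_{Q_i}\ln(dQ_i/dP_i)$ if $Q_i\ll P_i$ and is infinite otherwise. Its version for Bernoulli laws, $\kl(p\mVert q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, is a convex function from $[0,1]^2$ to $[0,\infty]$ \citep[Theorem~2.7.2]{cover}. For the rest of this section, fix a probability measure $P_i$ on each $\Hcal_i$, independently of $S$.

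\begin{theorem}[{\citealp[Theorem~2]{mcallester}; \citealp[Theorem~5]{maurer}}]\label{thm:pb}
Fix $i\in[n]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For fixed $\lambda>1/2$, with probability at least $1-\delta$, every $Q_i$ satisfies
\[
R(Q_i)\leq\frac{2\lambda}{2\lambda-1}\biggl(R_S(Q_i)+\frac\lambda m\Bigl(\KL(Q_i\mVert P_i)+\ln\frac1\delta\Bigr)\biggr).
\]
\item[(b)] For $m\geq8$, with probability at least $1-\delta$, every $Q_i$ satisfies
\[
\kl\bigl(R_S(Q_i)\mVert R(Q_i)\bigr)\leq\frac1m\Bigl(\KL(Q_i\mVert P_i)+\ln\frac{2\sqrt m}\delta\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:catoni}
Fix $\delta\in(0,1)$ and $\lambda>1/2$. With probability at least $1-\delta$, the inequality
\[
R(\gb,Q)\leq\frac{2\lambda e^\epsilon}{2\lambda-1}\biggl(R_S(\gb,Q)+\frac\lambda m\Bigl(\ev_{i\sim\gb(x')}\KL(Q_i\mVert P_i)+\ln\frac n\delta\Bigr)\biggr)
\]
holds simultaneously for all $Q$, all $\epsilon\geq0$, all $\epsilon$-LDP gates $\gb$ and all $x'\in\Xcal$.
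\end{theorem}

\begin{proof}
By Theorem~\ref{thm:pb}(a) at level $\delta/n$ and a union bound, with probability at least $1-\delta$, every $Q$ satisfies~\eqref{eq:expert} with $a=\frac{2\lambda}{2\lambda-1}$ and $b_i=\frac{a\lambda}m\bigl(\KL(Q_i\mVert P_i)+\ln\frac n\delta\bigr)$. Apply Lemma~\ref{lem:product}.
\end{proof}

Enlarging $R_S(\gb,Q)$ to $e^\epsilon R_S(\gb,Q)$ gives Theorem~3.3 of ALM. The bound of Langford--Seeger type needs no new argument about the gate, because the relevant tangent planes of $\kl$ yield inequalities of the form~\eqref{eq:expert}.

\begin{theorem}\label{thm:seeger}
Fix $\delta\in(0,1)$ and $m\geq8$. With probability at least $1-\delta$, the following holds simultaneously for all $Q$, all $\epsilon\geq0$, all $\epsilon$-LDP gates $\gb$ and all $x'\in\Xcal$: if $R_S(\gb,Q)\leq u\leq v\leq e^{-\epsilon}R(\gb,Q)$, then
\[
\kl(u\mVert v)\leq\frac1m\Bigl(\ev_{i\sim\gb(x')}\KL(Q_i\mVert P_i)+\ln\frac{2n\sqrt m}\delta\Bigr).
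\]
\end{theorem}

\begin{proof}
Let $c_i=\frac1m\bigl(\KL(Q_i\mVert P_i)+\ln\frac{2n\sqrt m}\delta\bigr)$. By Theorem~\ref{thm:pb}(b) at level $\delta/n$ and a union bound, with probability at least $1-\delta$ we have $\kl(R_S(Q_i)\mVert R(Q_i))\leq c_i$ for all $i$ and $Q_i$.

The case $u=v$ is trivial, so by moving $u$ and $v$ inward and taking a limit we may assume $0<u<v<1$. Being convex, $\kl$ lies above its tangent plane $(p,q)\mapsto\alpha q-\beta p-\gamma$ at $(u,v)$. Here $\alpha=\frac{v-u}{v(1-v)}>0$ and $\beta=\ln\frac{v(1-u)}{u(1-v)}>0$, while $\gamma\geq0$ because $\kl(0\mVert0)=0$. Thus~\eqref{eq:expert} holds with $a=\beta/\alpha$ and $b_i=(\gamma+c_i)/\alpha$, and Lemma~\ref{lem:product} gives
\[
\kl(u\mVert v)=\alpha v-\beta u-\gamma\leq\alpha e^{-\epsilon}R(\gb,Q)-\beta R_S(\gb,Q)-\gamma\leq\ev_{i\sim\gb(x')}c_i.\qedhere
\]
\end{proof}

Theorem~3.4 of ALM is the choice $u=e^\epsilon R_S(\gb,Q)$ and $v=e^{-\epsilon}R(\gb,Q)$, which is allowed unless $R(\gb,Q)<e^{2\epsilon}R_S(\gb,Q)$. The choice $u=R_S(\gb,Q)$ gives a sharper bound.

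\subsection{Comparison with the earlier proof}

The proof of ALM rests on the inequality
\[
\Delta\bigl(e^\epsilon R_S(\gb,Q),\,e^{-\epsilon}R(\gb,Q)\bigr)\leq\ev_{i\sim\gb(x')}\Delta\bigl(R_S(Q_i),R(Q_i)\bigr)
\]
for convex and suitably monotone $\Delta$. It is derived from two LDP comparisons with the frozen gate $\gb(x')$, the monotonicity of $\Delta$ in each variable, and Jensen's inequality. The derivation is carried out for randomized experts, for deterministic experts, and once more for $\kl$, which does not meet the hypotheses on $\Delta$. Line~\eqref{eq:line} replaces all three.

That argument is already short, and when $\Delta$ is linear its use of Jensen's inequality is only a matter of presentation. The substantive saving is the removal of the frozen gate. Going through it compares a test input $x$ with a training input $x_j$ in two steps,
\[
g_i(x)\leq e^\epsilon g_i(x')\leq e^{2\epsilon}g_i(x_j),
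\]
although LDP relates them in one. In~\eqref{eq:line}, each hypothesis is used exactly once, and $x'$ appears only at the end, to put the complexity term in the form chosen by ALM.

\section{Rademacher bounds for mixtures of experts}

We now come to the main theorem. It requires only the lemma above and a textbook bound.

\begin{definition}[Rademacher complexity]
For a class $\Hcal$ of functions $\Xcal\to\Ycal'$ and independent uniform signs $\sigma_1,\dots,\sigma_m$, let
\[
\Rcal(\ell\circ\Hcal)=\ev_{S,\sigma}\,\sup_{h\in\Hcal}\frac1m\sum_{j=1}^m\sigma_j\,\ell(h(x_j),y_j).
\]
\end{definition}

\begin{theorem}[{see \citealp[Theorem~26.5]{ssbd}}]\label{thm:rad}
Fix a class $\Hcal$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\Hcal$ satisfies
\[
R(h)\leq R_S(h)+2\Rcal(\ell\circ\Hcal)+\sqrt{\frac{2\ln(2/\delta)}m}.
\]
\end{theorem}

ALM quote this result too. It is the case $n=1$, $\epsilon=0$ of~\eqref{eq:alm}, so any proof of~\eqref{eq:alm} must either quote it or reprove it. Its standard proof is recalled in Appendix~\ref{app}.

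\begin{theorem}[Main theorem]\label{thm:main}
Fix $\delta\in(0,1)$. With probability at least $1-\delta$, the inequality
\[
R(\gb,\hb)\leq e^\epsilon\biggl(R_S(\gb,\hb)+2\ev_{i\sim\gb(x')}\Rcal(\ell\circ\Hcal_i)+\sqrt{\frac{2\ln(2n/\delta)}m}\,\biggr)
\]
holds simultaneously for all $\hb\in\Hcal_1\times\dots\times\Hcal_n$, all $\epsilon\geq0$, all $\epsilon$-LDP gates $\gb$ and all $x'\in\Xcal$.
\end{theorem}

\begin{proof}
Let $b_i=2\Rcal(\ell\circ\Hcal_i)+\sqrt{2\ln(2n/\delta)/m}$. By Theorem~\ref{thm:rad} at level $\delta/n$ and a union bound, with probability at least $1-\delta$ we have $R(h_i)\leq R_S(h_i)+b_i$ for all $i$ and all $h_i\in\Hcal_i$. Apply Lemma~\ref{lem:product} with $a=1$ and $Q_i$ the point mass at $h_i$.
\end{proof}

Since $R_S(\gb,\hb)\leq e^\epsilon R_S(\gb,\hb)$, this proves~\eqref{eq:alm} with the same constants and under the same hypotheses.

The event used in the proof does not depend on $\epsilon$. One may therefore choose $\epsilon$ after seeing the data, without the union bound over a grid of values that ALM suggest. The same remark applies to their proof.

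\subsection{The need for the factor \texorpdfstring{$e^\epsilon$}{exp(epsilon)}}

The remaining factor on the empirical risk cannot be lowered. Let $x$ be uniform on $[0,1]$, let the label always be $+1$, and use the $0$-$1$ loss. Take two classes with one expert each, $h_1\equiv-1$ and $h_2\equiv+1$, so that both Rademacher complexities vanish. Given $S$, let the gate apply randomized response \citep{warner} to the question of whether $x$ was seen in training:
\[
g_1(x)=\begin{cases}1/(1+e^\epsilon)&\text{if }x\in\{x_1,\dots,x_m\},\\ e^\epsilon/(1+e^\epsilon)&\text{otherwise,}\end{cases}
\qquad g_2(x)=1-g_1(x).
\]
Each coordinate takes only the two displayed values, whose ratio is $e^\epsilon$, so $\gb$ is $\epsilon$-LDP. The first expert always errs, the second never does, and the training inputs form a null set. Hence, for every $m$,
\[
R_S(\gb,\hb)=\frac1{1+e^\epsilon} \qquad\text{and}\qquad R(\gb,\hb)=e^\epsilon R_S(\gb,\hb).
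\]
For $C<e^\epsilon$, no bound of the form $R(\gb,\hb)\leq CR_S(\gb,\hb)+o(1)$ as $m\to\infty$ can therefore hold uniformly over $\epsilon$-LDP gates.

\section{Conclusion}

The three risk bounds of ALM come from multiplying the LDP inequality by a risk bound for each expert and adding the results. This removes the auxiliary mixture from the proof and one factor $e^\epsilon$ from the bounds. The bounds remain weak when $e^\epsilon$ times the empirical risk is not small. By the example above, improving that coefficient would require information about the gate beyond LDP.

\appendix

\section{Proof of an auxiliary result}\label{app}

The argument below is classical: symmetrization, followed by the Azuma--Hoeffding estimate. We include it only so that the main theorem can be checked without consulting any reference.

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Let $F=\sup_{h\in\Hcal}(R(h)-R_S(h))$, and let $S'=((x_j',y_j'))_{j\leq m}$ be an independent copy of $S$. We have $R(h)=\ev_{S'}R_{S'}(h)$, and exchanging the $j$-th examples of $S$ and $S'$ preserves their joint law. Therefore
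\begin{align*}
\ev F&\leq\ev_{S,S'}\sup_{h\in\Hcal}\bigl(R_{S'}(h)-R_S(h)\bigr)\\
&=\ev_{S,S',\sigma}\sup_{h\in\Hcal}\frac1m\sum_{j=1}^m\sigma_j\bigl(\ell(h(x_j'),y_j')-\ell(h(x_j),y_j)\bigr)\leq2\Rcal(\ell\circ\Hcal).
\end{align*}

Let $F_j$ be the conditional expectation of $F$ given the first $j$ examples, and put $D_j=m(F_j-F_{j-1})$. The examples are independent and changing one of them moves $F$ by at most $1/m$, so $|D_j|\leq1$. For $t>0$, convexity gives $e^{tD_j}\leq\cosh t+D_j\sinh t$. As $D_j$ has mean zero given the first $j-1$ examples, successive conditioning yields
\[
\ev e^{tm(F-\ev F)}\leq(\cosh t)^m\leq e^{mt^2/2}.
\]
By Markov's inequality, $F>\ev F+t$ has probability at most $e^{-mt^2/2}$. For $t=\sqrt{2\ln(2/\delta)/m}$, this equals $\delta/2\leq\delta$.
\end{proof}

\end{document}
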